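# Pairwise Disagreement Forces Pointwise Ambiguity: Sharp Shattering and Jung–Helly Bounds for Coherent Readings

Claude

*Autonomous unpublished manuscript*

## Abstract

When a task is specified in natural language, several labels may be admissible at an input, and several coherent readings may be admissible for the whole task. The minimax risk of target-blind supervision is known exactly for the first, pointwise, kind of ambiguity. For the second kind, an auditor measures how often two readings disagree. We prove that, for binary labels, pairwise disagreement forces pointwise ambiguity up to the counting limit. If $K$ readings disagree pairwise on at least half of the ambiguous inputs, then on $(1-o(1))\log_2K$ random such inputs, with high probability, *every* labeling is produced by an asymptotically equal share of the readings. A second-moment argument reaches only half as many inputs. That barrier is real for large label sets, and the conclusion already fails for four labels.

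The theorem gives sharp Jung and Helly inequalities for blind minimax risk: over classes of VC dimension $d$, the largest ratio of this risk to the diameter is $1-2^{-(1+o(1))d}$. It also determines the exponential rate in Haussler's packing theorem at distance $1/2$, and gives an $\ell_\infty$ leftover hash lemma for concatenations of arbitrary universal one-bit hash functions. The proof replaces moments by a determinant and rests on a rigidity lemma involving matroids.

## 1 Introduction

The NL-PAC framework of Anahtarci (2026) studies supervision that does not reveal which reading of a specification is intended. With binary labels, let $D^\star_\tau$ be the mass of inputs at which a language model admits both labels. The minimax risk over all pointwise-admissible labelings is then $D^\star_\tau/2$. Such labelings may switch interpretation from one input to the next, so that paper asks when the result transfers to coherent readings. Its answer is a coverage condition that matches the two minimax values.

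Equal values can hide very different classes. Two readings that are opposite on every ambiguous input attain $D^\star_\tau/2$, but one correct label at such an input removes their ambiguity entirely. The pointwise class allows every combination of labels. We ask when a family of coherent readings has this stronger property, and whether pairwise disagreement rates can certify it.

Formally, take $K$ readings that disagree pairwise with probability at least $1/2$, and draw $d$ inputs. They can realize all $2^d$ labelings only if $d\le\log_2K$. Chebyshev's inequality and a union bound show that they do when $d\le(\frac12-o(1))\log_2K$. Pairwise information does not control higher moments, and for a single labeling Chebyshev's bound can be tight up to a constant. Nevertheless, the counting limit is the true threshold.

**Contributions.**

1. **Bridge.** A condition on pairs of readings implies that, on $(1-o(1))\log_2K$ random inputs, all labelings simultaneously receive nearly equal weight (Theorem 3.1). The floor therefore survives every possible outcome of that many correct labels (Corollary 3.2).
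2. **Packing.** A $\frac12$-separated class of VC dimension $d$ has at most $2^{(1+o(1))d}$ members. The same bound holds for the statistical query dimension, and the base $2$ is optimal (Corollary 3.3).
3. **Jung and Helly inequalities.** Among classes of VC dimension $d$, the least fraction of the blind minimax risk witnessed by $s$ members is $c_s+2^{-(1+o(1))d}$, with $c_s$ explicit (Theorem 3.4).
4. **Certification and its boundary.** The pairwise condition can be certified from $K^{o(1)}$ unlabeled ambiguous inputs (Proposition 4.1). The bridge fails for four labels, and the second-moment threshold becomes sharp as the number of labels grows (Proposition 5.1).

**Adjacent literatures.** Viewing readings as keys and inputs as hash functions turns the question into one about universal hashing. The leftover hash lemma (Impagliazzo, Levin and Luby, 1989) controls most output values. The closest results controlling all of them concern uniformly random *linear* maps: Alon et al. (1999) proved surjectivity, and Dhar and Dvir (2022) proved two-sided bounds. Those results lose less entropy than ours, but they depend on linear structure. Theorem 3.1 needs none.

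In learning theory, Haussler (1995) bounds a $\frac12$-separated class of VC dimension $d$ by $e(d+1)(4e)^d$, and the second-moment argument gives $O(4^d)$. Sherstov (2010) bounds the statistical query dimension by $2^{O(d)}$. We determine the base in both cases. Appendix C discusses further connections.

**Relation to classical theory.** Our tools are the Johnson bound argument, the equality between the Fourier sparsity of a function and the rank of its convolution matrix (Bernasconi and Codenotti, 1999), and a bound of Kung (1993) on matroids without long lines. The constant $c_s/2$ is the zero-rate list-decoding threshold of Blinovsky (1986); see also Alon, Bukh and Polyanskiy (2019). The new ingredients are the determinant test and the rigidity lemma that controls its second moment.

**Scope of the guarantee.** The results are asymptotic, and their constants are far from practical pool sizes. They concern the labelings that readings induce. They do not establish that people would accept those readings.

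**Roadmap.** Section 2 sets up the pairwise geometry. Section 3 gives the bridge and its consequences, Section 4 the certificate, and Section 5 the multiclass boundary. Section 6 discusses limitations. Deferred proofs are in Appendix B.

## 2 Setup and Pairwise Geometry

Labels are $\pm1$ except in Section 5. All functions are measurable, and $\log$ has base $2$.

### 2.1 Blind values

Let $P$ be the input distribution. A *reading* is identified with its labeling $f:\mathcal X\to\{\pm1\}$. Under target-blind supervision the learner's output has the same law for every target, so only its mean $h:\mathcal X\to[-1,1]$ matters. Every such $h$ is the mean of a randomized classifier. The blind minimax risk of a class $\mathcal H$ is thus
$$V(\mathcal H)=\inf_h\sup_{f\in\mathcal H}\mathbb E_P\frac{1-hf}{2}.$$
A *prior* $\lambda$ is a finitely supported distribution on readings. Put $\mu_\lambda(x)=\mathbb E_{f\sim\lambda}f(x)$ and $L(\lambda)=\mathbb E_P(1-|\mu_\lambda|)/2$.

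**Lemma 2.1 (Duality).** $V(\mathcal H)=\sup_\lambda L(\lambda)$, *the supremum being over priors on* $\mathcal H$.

*Proof.* The unit ball of $L^\infty(P)$ is convex and weak\* compact. The payoff $\mathbb E_P(1-h\mu_\lambda)/2$ is affine and continuous in each argument. Sion's minimax theorem (1958) exchanges the two optimizations, and $h=\operatorname{sign}\mu_\lambda$ is the best reply to $\lambda$. ∎

### 2.2 Crowding

Let $Q$ be any distribution on $\mathcal X$. In the NL-PAC application, $Q$ is $P$ conditioned on the overlap region, where both labels are admissible. Write $\langle f,g\rangle=\mathbb E_Q[fg]$ and
$$d_Q(f,g)=Q(f\ne g)=\tfrac12(1-\langle f,g\rangle).$$

**Definition 2.2 (Crowding).** The crowding of a prior $\lambda$ at tolerance $\beta\in(0,\frac12)$ is
$$\kappa_\lambda(\beta)=\max_{f\in\operatorname{supp}\lambda}\lambda\{f':d_Q(f,f')<\tfrac12-\beta\}.$$

If $\lambda$ is uniform on $K$ readings at pairwise distance at least $\frac12-\beta$, then $\kappa_\lambda(\beta)=1/K$.

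**Lemma 2.3 (Few readings correlate with a fixed labeling).** *For $0<\rho\le\frac12$ and every $g:\mathcal X\to\{\pm1\}$,*
$$\lambda\{f:|\langle f,g\rangle|>\rho\}\le4\kappa_\lambda(\rho^4)/\rho^2 .$$

*Proof.* Let $A=\{f:\langle f,g\rangle>\rho\}$ and $a=\lambda(A)$. By Cauchy–Schwarz,
$$a^2\rho^2\le\sum_{f,f'\in A}\lambda(f)\lambda(f')\langle f,f'\rangle\le2\rho^4a^2+a\,\kappa_\lambda(\rho^4).$$
Since $2\rho^4\le\rho^2/2$, we get $a\le2\kappa_\lambda(\rho^4)/\rho^2$. Apply the same bound to $-g$. ∎

## 3 The Pairwise-to-Pointwise Bridge and Sharp Floor Bounds

This section states the main theorem and then uses it to compare a blind value with the values of small subfamilies.

### 3.1 Realizing every labeling

For inputs $x_1,\dots,x_d$ and a pattern $\sigma\in\{\pm1\}^d$, let
$$\mathcal H_\sigma=\{f\in\operatorname{supp}\lambda:f(x_\ell)=\sigma_\ell\text{ for all }\ell\}.$$
Put $\varepsilon_d=32\log\log d/\log d$.

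**Theorem 3.1 (Pairwise-to-pointwise bridge).** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$ and $\varepsilon_d\le\varepsilon\le1$. Suppose that*
$$\kappa_\lambda(2^{-\varepsilon d})\le2^{-(1+\varepsilon)d}.\tag{1}$$
*Draw $x_1,\dots,x_d$ independently from $Q$. With probability at least $1-7\cdot2^{-\varepsilon d/16}$,*
$$\bigl|2^d\lambda(\mathcal H_\sigma)-1\bigr|\le\frac1d\qquad\text{for every }\sigma\in\{\pm1\}^d.\tag{2}$$

*Proof sketch; full proof in Appendix B.* Let $G(\sigma)=2^d\lambda(\mathcal H_\sigma)$. A union bound over patterns cannot work. If the readings are the $K$ parities on a binary vector space, the inputs are linearly dependent with probability about $2^d/K$, and then at least half of the patterns are missing.

A single linear dependence, however, gives $G$ only two nonzero Fourier coefficients. The matrix $\bigl(G(\sigma t^it^{i'})\bigr)_{i,i'\le m}$, formed with random shifts $t^i\in\{\pm1\}^d$, then has rank at most two. An isolated missing pattern $\sigma$ behaves differently: the diagonal vanishes and the other entries are near $1$, so the matrix is invertible.

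We therefore bound the second moment of the determinant, which is an average over $2m$-tuples of readings. Tuples with many correlations are rare. For the remaining tuples, a rigidity lemma gives two alternatives. Either each input saves a factor of nearly two, which pays for the $2^d$ patterns, or many readings enter all large correlations in the same way, and the signs in the determinant cancel their contribution. ∎

In hashing terms, take any family of one-bit functions with collision probability at most $\frac12+2^{-\varepsilon d}$, and any source of min-entropy at least $(1+\varepsilon)d$. Theorem 3.1 says that $d$ independent members of the family, with high probability, map the source to a pointwise almost uniform distribution.

**Corollary 3.2 (The floor survives every outcome).** *Let $Q$ be $P$ conditioned on an overlap region of mass $D^\star_\tau>0$. Under the hypotheses of Theorem 3.1 and on the event (2),*
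$$V(\mathcal H_\sigma)\ge\bigl(1-3\cdot2^{-\varepsilon d/4}\bigr)D^\star_\tau/2\qquad\text{for every }\sigma .$$

*Proof.* Put $\rho=2^{-\varepsilon d/4}$, which is at most $\frac14$ for $d\ge d_0$. Let $\lambda'$ be $\lambda$ conditioned on $\mathcal H_\sigma$, a set of weight at least $2^{-d-1}$, and let $g=\operatorname{sign}\mu_{\lambda'}$. By Lemma 2.3, the readings with $\langle f,g\rangle>\rho$ have $\lambda$-weight at most $\rho2^{-d}$. Hence $\mathbb E_Q|\mu_{\lambda'}|=\mathbb E_{f\sim\lambda'}\langle f,g\rangle\le3\rho$. Now apply Lemma 2.1. ∎

The *statistical query dimension* of a class (Blum et al., 1994) is taken here to be the largest $K$ for which $K$ members have pairwise correlations at most $1/K$ in absolute value under some distribution.

**Corollary 3.3 (Sharp packing at distance one half).** *Fix $c>0$. Any $K$ binary functions at pairwise distance at least $\frac12-K^{-c}$ have VC dimension $(1-o(1))\log K$. Consequently, among classes of VC dimension $d$, both the largest size of a $\frac12$-separated subset and the largest statistical query dimension equal $2^{(1+o(1))d}$.*

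*Proof.* Let $d$ be the largest integer with $(1+\varepsilon_d)d\le\log K$. For large $K$ we have $2^{-\varepsilon_dd}\ge K^{-c}$, so the uniform prior has crowding $1/K$ and satisfies (1) with $\varepsilon=\varepsilon_d$. By (2), some $d$ inputs are shattered. The VC dimension is at most $\log K$ by counting. The $2^d$ parities on $\mathbb F_2^d$ give the lower bounds in the second assertion. ∎

In particular, the rows of every Hadamard matrix of order $K$ shatter almost every set of $(1-o(1))\log K$ columns.

### 3.2 How much of the floor a few readings witness

Let $V_s(\mathcal H)$ be the supremum of $V$ over subfamilies with at most $s$ members. Thus $V_2$ is half the diameter, which is the two-point floor of NL-PAC. Let $J_s(d)$ be the infimum of $V_s(\mathcal H)/V(\mathcal H)$ over all $P$ and all classes of VC dimension at most $d$ with $V(\mathcal H)>0$. With $S_s$ a sum of $s$ independent fair signs, put
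$$c_s=1-\frac{\mathbb E|S_s|}{s}=1-\binom{2\lfloor s/2\rfloor}{\lfloor s/2\rfloor}4^{-\lfloor s/2\rfloor}.$$

**Theorem 3.4 (Jung–Helly inequality for VC classes).** *For each $s\ge2$ and all sufficiently large $d$,*
$$c_s+2^{-(1+3\varepsilon_d)d}\le J_s(d)\le c_s+\binom s2 2^{-d}.$$
*In particular, the supremum of $V(\mathcal H)/\operatorname{diam}_P(\mathcal H)$ over classes of VC dimension at most $d$ is $1-2^{-(1+o(1))d}$.*

*Proof sketch; full proof in Appendix B.* Sampling $s$ readings from a nearly least-favorable prior gives $V_s\ge c_sV$. Near equality forces that prior to be balanced, with small crowding, on the inputs that carry its risk. Theorem 3.1 then shatters $d+1$ of them. The upper bound comes from $2^d$ readings that are split evenly in all possible ways. ∎

## 4 Finite-Sample Certification of the Bridge

Condition (1) depends only on pairwise disagreement rates, so it can be audited without labels. Samples from $Q$ are obtained by keeping the held-out inputs at which both labels are admissible.

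**Proposition 4.1 (Certificate from pairwise disagreement).** *Let $\lambda$ be uniform on $K\ge2$ fixed readings, and let $\widehat d$ be their empirical disagreement on $N$ independent inputs from $Q$. Set*
$$e_N=\sqrt{\frac{\ln(K^2/\delta)}{2N}},\qquad\widehat\kappa=\max_f\lambda\{f':\widehat d(f,f')<\tfrac12-\beta+e_N\}.$$
*With probability at least $1-\delta$, both of the following hold.*

*(a) (Validity.) $\kappa_\lambda(\beta)\le\widehat\kappa$.*

*(b) (Power.) If distinct readings are at distance at least $\frac12-\frac\beta2$ and $N\ge8\beta^{-2}\ln(K^2/\delta)$, then $\widehat\kappa=1/K$.*

*Proof.* By Hoeffding's inequality and a union bound, $|\widehat d-d_Q|\le e_N$ for all pairs with probability at least $1-\delta$. This gives (a). In (b) we have $e_N\le\beta/4$, so distinct readings satisfy $\widehat d\ge\frac12-\frac{3\beta}4\ge\frac12-\beta+e_N$. ∎

Take $d$ as in Corollary 3.3 and $\beta=2^{-\varepsilon_dd}$. At fixed confidence, a pool satisfying (b) is then certified from $N=K^{o(1)}$ inputs.

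## 5 The Multiclass Boundary

We now show that the restriction to two labels cannot simply be dropped. Call $K$ readings with values in $[q]$ *pairwise uniform* if $(f(x),f'(x))$ is uniform on $[q]^2$ for all distinct $f,f'$ when $x\sim Q$. The counting limit is $d=\log_qK$.

**Proposition 5.1 (Failure beyond binary labels).** *Draw $d$ independent inputs from $Q$.*

*(a) For any $K$ pairwise uniform readings, some pattern in $[q]^d$ is missing with probability at most $q^{2d}/K$.*

*(b) Let $q,K\ge2$ be powers of two, and put $\tilde q=(q^2+2)/3$. There are $K$ pairwise uniform readings for which some pattern is missing with probability at least $1-K/(\tilde q^{\,d}-1)$.*

*Proof.* (a) The number of readings realizing a given pattern has mean $K/q^d$ and variance at most its mean. Apply Chebyshev's inequality and sum over patterns.

(b) Write $q=2^h$ and $K=2^n$. An input is a complete binary tree of depth $h$, with an independent uniform affine function $\mathbb F_2^n\to\mathbb F_2$ at each internal node. Reading $a\in\mathbb F_2^n$ descends the tree by evaluating these functions at $a$, and outputs the leaf it reaches. A uniform affine function takes independent uniform values at two distinct points, so the readings are pairwise uniform.

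Call a set of internal nodes *linked* if it is empty or consists of one node and some of its ancestors. Each tree has $1+\sum_{i<h}4^i=\tilde q$ linked sets. Choose one linked set in each of the $d$ trees, not all empty, and add the corresponding affine functions. The linear parts of these $\tilde q^{\,d}-1$ sums are uniform and pairwise independent. By Chebyshev's inequality, one of them vanishes with probability at least $1-K/(\tilde q^{\,d}-1)$. That sum is constant in $a$.

In each tree whose chosen set is nonempty, pick a leaf below the deepest chosen node; elsewhere pick any leaf. This pattern prescribes the value of the sum. Switching the branch at the deepest chosen node of one tree prescribes the opposite value. One of the two patterns is therefore missing. ∎

For $q=4$, patterns disappear near $\log_6K\approx0.77\log_4K$. As $q$ grows, (a) and (b) both place the threshold at $(\frac12+o(1))\log_qK$. For $q=2$ we have $\tilde q=2$, in agreement with Theorem 3.1.

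## 6 Discussion and Limitations

**Summary.** With two labels, a well-separated family of coherent readings reproduces the pointwise class on almost as many random inputs as its size permits. This settles the exponential rate in the Jung–Helly inequalities for blind risk and in VC packing at distance one half.

**Scope of the guarantees.** Condition (1) requires many well-separated readings. It is not met by a two-reading pool, and it says nothing about admissibility outside the overlap region. The inputs in Theorem 3.1 are random; specially chosen inputs can be dependent.

**Future work.** We do not know whether the factor $2^{\varepsilon_dd}$ can be replaced by a polynomial in $d$, as it can for linear hashing, or whether the tolerance in (1) can be inverse polynomial. The threshold for three labels also remains open.

## Appendix A: Notation

| Symbol | Defined | Meaning |
|---|---|---|
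| $V,\ L(\lambda)$ | §2.1 | blind minimax risk; Bayes risk of a prior |
| $\kappa_\lambda(\beta)$ | Def. 2.2 | crowding |
| $\mathcal H_\sigma$ | §3.1 | readings with pattern $\sigma$ |
| $\varepsilon_d$ | §3.1 | $32\log\log d/\log d$ |
| $V_s,\ J_s(d)$ | §3.2 | value of the best $s$ readings; least ratio $V_s/V$ |
| $u_B,\ j$ | §B.1 | correlation of an index set; depth |

## Appendix B: Deferred Proofs and Supporting Statements

### B.1 A rigidity lemma for binary distributions

Let $Y$ be a random vector in $\{\pm1\}^k$, and put $u_B=\mathbb E\prod_{i\in B}Y_i$. Fix $\rho>0$ and set $\omega=2^k\rho$.

- A nonempty $B\subseteq[k]$ is *heavy* if $|u_B|>\rho$, and *light* otherwise.
- A set is *free* if it contains no heavy set.
- A *chain* is a sequence of heavy sets, each containing an index that belongs to none of its predecessors. The *depth* $j$ is the greatest length of a chain.
- Two indices are *twins* if they belong to the same heavy sets.

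We use two facts about matroids. Here $U_{a,n}$ is the uniform matroid of rank $a$ on $n$ elements.

- **(M1)** For $n\ge4$, a simple matroid of rank $j$ with no $U_{2,n}$ minor has at most $((n-2)^j-1)/(n-3)$ elements (Kung, 1993).
- **(M2)** Every minor of a matroid can be obtained by contracting an independent set and deleting a coindependent set (Oxley, 2011, Lemma 3.3.2).

**Lemma B.1 (Rigidity).**

*(a) For every $y$, $\ \mathbb P(Y=y)\le(1+\omega)2^{j-k}$.*

*(b) Let $r\ge2$ be an integer with $\omega\le(5r)^{-2}$. If $\mathbb P(Y=y)>(1+1/r)2^{j-k-1}$ for some $y$, then there are at most $(5r)^j$ twin classes.*

*Proof.* Fourier inversion gives, for every free set $I$ and every $z\in\{\pm1\}^I$,
$$\bigl|2^{|I|}\mathbb P(Y_I=z)-1\bigr|\le\omega.\tag{3}$$
Given an ordering of $[k]$, call an index *special* if it is the last element of some heavy set. Choosing one such set for each special index gives a chain, so at most $j$ indices are special. The other indices form a free set. Applying (3) to that set proves (a).

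Now assume the hypothesis of (b), and put $n=5r$.

*Step 1 (the free sets form a matroid).* Since $\omega\le1/r$, (3) shows that every free set has size at most $k-j$. Every ordering therefore has exactly $j$ special indices.

For $J\subseteq[k]$, list $J$ first and let $\nu(J)$ count the special indices in $J$. Whether an index is special depends only on its set of predecessors. Reordering $J$ thus leaves the count outside $J$ unchanged, and so leaves $\nu(J)$ unchanged. For $i\notin J$,
$$\nu(J\cup\{i\})-\nu(J)=\mathbf 1\{\text{some heavy }B\text{ satisfies }i\in B\subseteq J\cup\{i\}\}.\tag{4}$$
The right side is nondecreasing in $J$. Hence $|J|-\nu(J)$ is the rank function of a matroid $\mathcal M$ of rank $k-j$, whose independent sets are the free sets.

The dual $\mathcal M^*$ has rank function $S\mapsto j-\nu([k]\setminus S)$. By (4), its loops belong to no heavy set, so they are all twins. If $i,i'$ are parallel in $\mathcal M^*$, then $\nu([k]\setminus\{i\})=\nu([k]\setminus\{i,i'\})$. By (4), no heavy set contains $i'$ without $i$. By symmetry, $i$ and $i'$ are twins.

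If $\mathcal M^*$ has no $U_{2,n}$ minor, (M1) bounds its number of parallel classes by $n^j-1$, and (b) follows. It remains to exclude such a minor.

*Step 2 (a long line gives a nearly uniform array).* Suppose that $\mathcal M^*$ has a $U_{2,n}$ minor, so that $\mathcal M$ has a $U_{n-2,n}$ minor. By (M2), there are disjoint sets $C,E$ with $|E|=n$ such that $C\cup F$ is a basis of $\mathcal M$ for every $(n-2)$-subset $F$ of $E$. Define
$$w(z)=2^{k-j}\,\mathbb P(Y_C=y_C,\ Y_E=z),\qquad z\in\{\pm1\}^E.$$
By (3), the sum of $w$ over every two-dimensional face of the cube is within $\omega$ of $1$. In particular, $0\le w\le1+\omega$. By hypothesis, $w(y_E)>\frac12+\frac1{2r}$.

*Step 3 (no such array exists).* Let $w_t$ be the average of $w$ over the points at Hamming distance $t$ from $y_E$. Averaging over the faces whose nearest vertex is at distance $t$ gives
$$|w_t+2w_{t+1}+w_{t+2}-1|\le\omega\qquad(0\le t\le n-2).$$
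Put $v_t=(-1)^t(w_t-\frac14)$. Then $|v_t|\le1$ and $|v_t-2v_{t+1}+v_{t+2}|\le\omega$. Also $v_0-v_1=w_0+w_1-\frac12>\frac1{2r}$. It follows that $v_t-v_{t+1}>\frac1{2r}-t\omega$ for $0\le t<n$. Summing,
$$v_0-v_n>\frac n{2r}-\frac{n^2\omega}2\ge2,$$
which contradicts $|v_t|\le1$. ∎

### B.2 Proof of Theorem 3.1

*Step 0 (parameters).* Set
$$\rho=2^{-\varepsilon d/4},\qquad r=\lceil16/\varepsilon\rceil,\qquad m=(10r)^r,\qquad k=2m,\qquad\omega=2^k\rho.$$
Since $\varepsilon\ge\varepsilon_d$, we have $m\le d^{1/2+o(1)}$ uniformly in $\varepsilon$. For $d\ge d_0$ we may therefore assume
$$m\le d,\qquad(2d)^{2m}\le\rho^{-1/8}.\tag{5}$$
Together with the choice of $r$, this gives
$$d\omega\le\rho^{7/8},\quad(m!)^2\le\rho^{-1/8},\quad\omega\le(5r)^{-2},\quad\rho^{r/4}\le2^{-d},\quad(1+1/r)^d\le\rho^{-3/8}.\tag{6}$$
Hypothesis (1) reads $\kappa_\lambda(\rho^4)\le\rho^42^{-d}$. Lemma 2.3 then yields, for every $g:\mathcal X\to\{\pm1\}$,
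$$\lambda\{f:|\langle f,g\rangle|>\rho\}\le\rho2^{-d}.\tag{7}$$

Write
$$G(\sigma)=2^d\lambda(\mathcal H_\sigma)=\mathbb E_{f\sim\lambda}\prod_{\ell=1}^d\bigl(1+\sigma_\ell f(x_\ell)\bigr).$$
Draw $\sigma,t^1,\dots,t^m$ uniformly from $\{\pm1\}^d$, independently of each other and of the inputs. With products taken coordinatewise, define the symmetric matrix
$$M=\bigl(G(\sigma t^it^{i'})\bigr)_{i,i'\in[m]}.$$
Steps 1–3 prove
$$\mathbb E(\det M)^2\le3\rho^{3/8}2^{-d}.\tag{8}$$

*Step 1 (expanding the determinant).* For permutations $\pi,\pi'$ of $[m]$ and independent fair signs $z=(z_0,\dots,z_m)$, define $y\in\{\pm1\}^k$ by
$$y_i=z_0z_iz_{\pi(i)},\qquad y_{m+i}=z_0z_iz_{\pi'(i)}\qquad(i\in[m]).$$
For a tuple of readings $F=(f_1,\dots,f_k)$, let $Y=(f_1(x),\dots,f_k(x))$ with $x\sim Q$, and apply the terminology of §B.1 to $Y$.

Expand both copies of $\det M$, using an independent reading for each of the $k$ factors $G$. The $d$ coordinates are independent and identically distributed, so
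$$\mathbb E(\det M)^2=\mathbb E_{F\sim\lambda^k}\Gamma(F),\qquad\Gamma(F)=\sum_{\pi,\pi'}\operatorname{sgn}(\pi)\operatorname{sgn}(\pi')\,W_{\pi,\pi'}^{\,d},$$
where $W_{\pi,\pi'}=\mathbb E_{z,x}\prod_{i=1}^k(1+y_i Y_i)$. This quantity has two useful forms:
$$W_{\pi,\pi'}=\mathbb E_z\bigl[2^k\,\mathbb P_x(Y=y)\bigr]=\sum_{B\subseteq[k]}u_B\,e_B(\pi,\pi'),\tag{9}$$
with $e_B(\pi,\pi')=\mathbb E_z\prod_{i\in B}y_i\in\{0,1\}$.

*Step 2 (deep tuples are rare).* Fix sets $B_1,\dots,B_j$, each containing an index outside its predecessors. Let $i$ be such an index of $B_j$, and condition on all readings except $f_i$. This determines whether $B_1,\dots,B_{j-1}$ are heavy. By (7), applied to $g=\prod_{i'\in B_j\setminus\{i\}}f_{i'}$, the set $B_j$ is heavy with conditional probability at most $\rho2^{-d}$.

By induction, all $j$ sets are heavy with probability at most $(\rho2^{-d})^j$. There are at most $2^{kj}$ such sequences, so
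$$\mathbb P(F\text{ has depth }j)\le\omega^j2^{-jd}.\tag{10}$$

*Step 3 (three kinds of tuples).* Let $j$ be the depth of $F$.

**Case I: $j\ge r$.** By (9) and Lemma B.1(a), $0\le W_{\pi,\pi'}\le(1+\omega)2^j$. By (10) and (6), these tuples contribute at most
$$(m!)^2(1+\omega)^d\sum_{j\ge r}\omega^j\le2e\,\rho^{(7r-1)/8}$$
to $\mathbb E|\Gamma|$.

**Case II: $j<r$ and $\max_y\mathbb P(Y=y)\le(1+1/r)2^{j-k-1}$.** Here $j\ge1$, because the maximum is at least $2^{-k}$. By (9), $0\le W_{\pi,\pi'}\le(1+1/r)2^{j-1}$. These tuples contribute at most
$$(m!)^2\,2^{-d}(1+1/r)^d\sum_{j\ge1}\omega^j\le2\rho^{3/8}2^{-d}.$$

**Case III: all other tuples.** By Lemma B.1(b), there are at most $(5r)^{r-1}$ twin classes. Split the last sum in (9) as $W=W'+W''$, where $W''$ collects the light sets. Then $|W''|\le\omega$. We claim that
$$\sum_\pi\operatorname{sgn}(\pi)\,(W'_{\pi,\pi'})^{d-p}(W''_{\pi,\pi'})^p=0\qquad\text{for every }\pi'\text{ and }0\le p<r.\tag{11}$$

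Expand the $p$-th power and fix one choice of light sets $B_1,\dots,B_p$. Membership in these sets refines the twin classes into at most $(10r)^{r-1}<m$ classes. So there are distinct $i,i'\in[m]$ such that each heavy set, and each of $B_1,\dots,B_p$, contains both or neither. This pair does not depend on $\pi$.

Exchanging $\pi(i)$ and $\pi(i')$ preserves $y_iy_{i'}$ and every other coordinate of $y$. It therefore preserves $W'$ and $e_{B_1},\dots,e_{B_p}$, while reversing the sign of $\pi$. The terms cancel in pairs, which proves (11).

By Taylor's theorem and Lemma B.1(a),
$$\Bigl|W^d-\sum_{p<r}\binom dp(W')^{d-p}(W'')^p\Bigr|\le\binom dr\omega^r(W+\omega)^{d-r}\le(d\omega)^r(1+2\omega)^d2^{jd}.$$
By (11) and (10), the tuples of Case III contribute at most
$$(m!)^2(d\omega)^r(1+2\omega)^d\sum_{j\ge0}\omega^j\le2e^2\rho^{(7r-1)/8}.$$

Since $(7r-1)/8\ge r/4+1$, Cases I and III together contribute at most $21\rho2^{-d}\le\rho^{3/8}2^{-d}$. This proves (8).

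*Step 4 (the determinant detects one bad pattern).* Let $v=\mathbb E_\sigma(G(\sigma)-1)^2$, a function of the inputs. Since $\mathbb E_\sigma G=1$, (7) gives
$$\mathbb Ev=\mathbb E_{f,f'\sim\lambda}(1+\langle f,f'\rangle)^d-1\le\rho+(1+\rho)^d-1\le3d\rho.$$
By Markov's inequality and (5),
$$\mathbb P\bigl(v>1/(8d^2m^2)\bigr)\le24d^3m^2\rho\le\rho^{7/8}.\tag{12}$$

Fix inputs for which $v\le1/(8d^2m^2)$ but (2) fails at some $\sigma^*$. Put $a=G(\sigma^*)-1$, so that $a\ge-1$ and $|a|>1/d$. Conditionally on $\sigma=\sigma^*$,
$$M=\mathbf 1\mathbf 1^{\mathsf T}+aI+R,$$
where $R$ is symmetric with zero diagonal. For $i\ne i'$ the pattern $\sigma^*t^it^{i'}$ is uniform, so $\mathbb E\|R\|_F^2\le m^2v$. Thus $\|R\|_F\le1/(2d)$ with conditional probability at least $\frac12$.

The eigenvalues of $\mathbf 1\mathbf 1^{\mathsf T}+aI$ are $a$ and $m+a\ge1$. When $\|R\|_F\le1/(2d)$, Weyl's inequality shows that every eigenvalue of $M$ has absolute value at least $1/(2d)$. Then $(\det M)^2\ge(2d)^{-2m}\ge\rho^{1/8}$. For these inputs, therefore,
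$$\mathbb E\bigl[(\det M)^2\mid x_1,\dots,x_d\bigr]\ge2^{-d-1}\rho^{1/8}.$$
By (8), such inputs have probability at most $6\rho^{1/4}$. Adding (12), the probability that (2) fails is at most $7\rho^{1/4}=7\cdot2^{-\varepsilon d/16}$. ∎

### B.3 Proof of Theorem 3.4

*Upper bound.* Let $P$ be uniform on the sign vectors of length $2^d$ with sum zero, and let the readings be the $2^d$ coordinate functions. Their VC dimension is at most $d$, and the uniform prior shows that $V=\frac12$.

On priors supported by $s$ given readings, $L$ is concave and symmetric, so the uniform prior maximizes it. Hence $V_s=\mathbb E(1-|\bar Z|)/2$, where $\bar Z$ averages $s$ draws without replacement from a balanced sign vector. These draws can be coupled to agree with independent fair signs except with probability at most $\binom s22^{-d}$. Thus $V_s/V\le c_s+\binom s22^{-d}$.

*Lower bound.* Implied constants depend only on $s$. Put $\Delta=2^{-(1+3\varepsilon_d)d}$, and suppose that a class of VC dimension at most $d$ has $V_s<(c_s+\Delta)V$. By Lemma 2.1, some prior $\lambda$ has $L=L(\lambda)>0$ and $V_s\le(c_s+\Delta)L$. Write $\mu=\mu_\lambda$. Applying Lemma 2.1 to the empirical prior of any $f_1,\dots,f_s\in\mathcal H$ gives
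$$\mathbb E_P\frac{1-|f_1+\dots+f_s|/s}2\le(c_s+\Delta)L.\tag{13}$$

*Step 1 (the prior is nearly balanced).* Let $\varphi(t)=\mathbb E(1-|\bar Z|)/2$, where $\bar Z$ now averages $s$ independent signs of mean $t$. This is an even polynomial with $\varphi(0)=c_s/2$ and $\varphi(1)=0$. It is concave, being the Bernstein polynomial of a concave function.

The function $\psi(t)=\varphi(t)-c_s(1-t)/2$ is concave on $[0,1]$, vanishes at both ends, and has $\psi'(0)=c_s/2>0$. Hence $\psi(\frac12)>0$ and $\psi(t)\ge2\psi(\frac12)\min(t,1-t)$.

Averaging (13) over independent readings from $\lambda$ gives $c_sL+\mathbb E_P\psi(|\mu|)\le(c_s+\Delta)L$. Therefore
$$\mathbb E_P\min(|\mu|,1-|\mu|)=O(\Delta L).$$
Let $A=\{x:|\mu(x)|\le\frac12\}$. Then $2L\le P(A)+O(\Delta L)$, so $P(A)>0$ and $L\le(\frac12+O(\Delta))P(A)$ for large $d$. With $Q=P(\cdot\mid A)$, we obtain
$$\mathbb E_Q|\mu|=O(\Delta),\qquad\mathbb E_Q\frac{1-|f_1+\dots+f_s|/s}2\le\frac{c_s}2+O(\Delta)\tag{14}$$
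for all $f_1,\dots,f_s\in\mathcal H$.

*Step 2 (the prior has small crowding).* Fix $f_1,f_2$, and average the second bound in (14) over $f_3,\dots,f_s\sim\lambda$. At an input $x$, their labels are within total variation distance $s|\mu(x)|/2$ of independent fair signs. Replacing them by fair signs therefore changes the average by $O(\Delta)$. After this replacement, the average equals
$$\frac{c_s}2-a_s\langle f_1,f_2\rangle,\qquad a_s=\frac{\mathbb E|S_{s-2}+2|-\mathbb E|S_{s-2}|}{4s}.$$
We have $a_s>0$ by symmetry and Jensen's inequality, which is strict because $|S_{s-2}|\le1$ with positive probability. Thus $\langle f_1,f_2\rangle\ge-O(\Delta)$ for every pair.

For each $f$, we also have $\mathbb E_{f'\sim\lambda}\langle f,f'\rangle=\langle f,\mu\rangle=O(\Delta)$. The positive part of $\langle f,f'\rangle$ therefore has mean $O(\Delta)$. Markov's inequality gives $\kappa_\lambda(\beta)=O(\Delta/\beta)$.

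*Step 3 (shattering).* Take $\varepsilon=\varepsilon_d\ge\varepsilon_{d+1}$ and $\beta=2^{-\varepsilon(d+1)}$. For large $d$,
$$\kappa_\lambda(\beta)=O\bigl(2^{-(1+2\varepsilon)d}\bigr)\le2^{-(1+\varepsilon)(d+1)}.$$
Theorem 3.1 yields $d+1$ shattered inputs, a contradiction.

The final assertion of the theorem follows from $c_2=\frac12$ and $V_2=\operatorname{diam}_P/2$. ∎

## Appendix C: Further Related Work

**Codes.** Theorem 3.1 describes random puncturings of an arbitrary, possibly nonlinear, binary code of relative distance near one half. Guruswami and Mosheiff (2022) study local properties, such as list-decodability, of randomly punctured linear codes of low bias. Hu, Weinberger and Shayevitz (2018) bound the rate of binary codes in terms of distance and VC dimension.

**Quadratic residues.** For odd $q$, the translates of the set of nonzero squares in $\mathbb F_q$ have pairwise distance $\frac12+O(1/q)$. Corollary 3.3 gives them VC dimension $(1-o(1))\log q$. This value was conjectured by McDonald, Sahay and Wyman (2022), who obtained half of it from Weil's bound. That special case has much more structure than pairwise separation, and we make no priority claim for it.

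**Sparse minimax strategies.** Moran and Yehudayoff (2016) use primal and dual VC dimension to find nearly optimal strategies of small support. Theorem 3.4 concerns a different regime, in which the support size is fixed and the dimension grows.

## References

Alon, N., Bukh, B., and Polyanskiy, Y. (2019). List-decodable zero-rate codes. *IEEE Transactions on Information Theory*, 65(3).

Alon, N., Dietzfelbinger, M., Miltersen, P. B., Petrank, E., and Tardos, G. (1999). Linear hash functions. *Journal of the ACM*, 46(5).

Anahtarci, B. (2026). NL-PAC: Specification ambiguity and certified minimax risk floors in LLM-mediated supervision. arXiv:2607.08961.

Bernasconi, A., and Codenotti, B. (1999). Spectral analysis of Boolean functions as a graph eigenvalue problem. *IEEE Transactions on Computers*, 48(3).

Blinovsky, V. (1986). Bounds for codes in the case of list decoding of finite volume. *Problems of Information Transmission*, 22(1).

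Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Dhar, M., and Dvir, Z. (2022). Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. *FOCS*.

Guruswami, V., and Mosheiff, J. (2022). Punctured low-bias codes behave like random linear codes. *FOCS*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2).

Hu, S., Weinberger, N., and Shayevitz, O. (2018). On the VC-dimension of binary codes. *SIAM Journal on Discrete Mathematics*, 32(3).

Impagliazzo, R., Levin, L., and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Kung, J. P. S. (1993). Extremal matroid theory. In *Graph Structure Theory*, Contemporary Mathematics 147.

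McDonald, B., Sahay, A., and Wyman, E. L. (2022). The VC-dimension of quadratic residues in finite fields. arXiv preprint.

Moran, S., and Yehudayoff, A. (2016). Sample compression schemes for VC classes. *Journal of the ACM*, 63(3).

Oxley, J. (2011). *Matroid Theory*, second edition. Oxford University Press.

Sherstov, A. A. (2010). Communication complexity under product and nonproduct distributions. *Computational Complexity*, 19(1).

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1).
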